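# GANs as Gradient Flows Whose Samples Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distribution-dependent ordinary differential equation (ODE) through which Huang and Zhang describe the training of generative adversarial networks (GANs). They proved that its density flow converges to a regular, positive data density, provided that the ratio of the two densities is bounded. We remove this bound, both from the initial density and from the class of solutions, and prove that the *samples* converge as well: almost every trajectory has finite length, and its endpoint follows the data distribution. No moment condition, convexity, or global functional inequality is needed. For rough data densities, we find the exact condition under which all finite-energy solutions converge: smooth functions must be dense in a weighted Sobolev space. Among densities with a locally integrable reciprocal, this holds for Lipschitz ones and can fail for Hölder ones of any exponent below one. The main estimate uses the Gini mean difference of a truncated density ratio as a Lyapunov functional.

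## 1. Introduction

Unsupervised learning seeks to turn an initial guess $\rho_0$ into the unknown density $\rho_{\rm d}$ of the data. The GANs of Goodfellow et al. (2014) do so by alternately updating a generator and a discriminator. Huang and Zhang (2023) identified these updates with a simulation of the ODE

$$
dY_t=\frac{\nabla D_t(Y_t)}{2(1-D_t(Y_t))}\,dt,\qquad D_t:=\frac{\rho_{\rm d}}{\rho_{\rm d}+\rho^{Y_t}},\qquad \rho^{Y_0}=\rho_0, \tag{1}
$$

where $\rho^{Y_t}$ is the density of $Y_t$. This ODE performs gradient descent on the Jensen–Shannon divergence from $\rho_{\rm d}$. Their main theorem assumes

$$
\rho_{\rm d}>0,\qquad \ln\rho_{\rm d}\in L^\infty_{\rm loc}(\mathbb R^d)\cap H^1(\mathbb R^d,\rho_{\rm d}\,dx), \tag{2}
$$

and concerns solutions whose density flow $\eta(t)=\rho^{Y_t}$ satisfies

$$
\eta\in C([0,\infty);L^1(\mathbb R^d)),\qquad \eta/\rho_{\rm d}\text{ is bounded},\qquad \nabla\eta\in L^1_{\rm loc}([0,\infty)\times\mathbb R^d). \tag{3}
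$$

When $\rho_0/\rho_{\rm d}$ is bounded, it gives the existence of such a solution, and $\rho^{Y_t}\to\rho_{\rm d}$ in $L^1(\mathbb R^d)$ for each of them.

Three questions remain. The first is whether the bound on the density ratio is needed; it already excludes two Gaussians with equal covariances and different means. The second is whether the *generator* converges, since the densities might settle down while the samples keep moving. The third is how much regularity of $\rho_{\rm d}$ convergence requires.

Theorem 5 answers the first two. Under a local version of (2), every solution from every initial density converges to $\rho_{\rm d}$, and $Y_t$ itself converges almost surely. Theorem 7 answers the third by a necessary and sufficient condition. When the condition fails, there are solutions whose samples remain in motion while their density never approaches $\rho_{\rm d}$.

**Our Methodology.** Following Huang and Zhang (2023), we work with $v=\rho^{Y_t}/\rho_{\rm d}$, which formally solves

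$$
\rho_{\rm d}\,\partial_t v=\tfrac12\operatorname{div}\big(\rho_{\rm d}\nabla\ln(1+v)\big). \tag{4}
$$

We also keep their route to existence, which goes back to Barbu and Röckner (2020): solve (4) by the Crandall–Liggett theorem, then apply a superposition principle. Three further arguments give our results.

First, a *Gini estimate* controls the length of trajectories. The usual dissipation inequality bounds $\int_0^\infty|\dot Y_t|^2dt$, which does not force $Y_t$ to converge. The Gini mean difference is homogeneous of degree one, and its decrease controls the *first* power of the local speed (Lemma 18 and Proposition 20).

Second, a *one-sided comparison* shows that an arbitrary solution dominates the bounded solutions that start below it. Conservation of mass then gives uniqueness (Proposition 12).

Third, a *Liouville lemma* produces a bounded, nonconstant, weakly harmonic function whenever smooth functions are not dense (Lemma 16). Boundedness lets us turn this function into a stationary density.

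**Relations to the Literature.** The closest result is the theorem of Huang and Zhang (2023) recalled above. For related nonlinear flows, Chewi et al. (2020), Sun (2025), and Liu and Wang (2026) obtain rates for the densities under Poincaré inequalities. Limits of trajectories are known for linear Fokker–Planck equations with Gaussian or suitable log-concave equilibria; see Kim and Milman (2012), Khudiakova et al. (2024), and Chewi et al. (2026). Cont (2026) treats probability-flow ODEs with rough coefficients on finite time intervals. We know of no earlier result on the convergence of trajectories of (1).

The Gini estimate is an analytic version of the coupling argument showing that two copies of an aperiodic positive recurrent Markov chain have summable total variation distance (Pitman, 1974; Meyn and Tweedie, 1993, Chapter 13). Lemma 19 uses the technique of Boccardo and Gallouët (1989). Regularization by resolvents, used in Proposition 12, comes from Brézis and Crandall (1979). Non-density of smooth functions in weighted spaces, and its effect on linear equations, were studied by Zhikov (1998). Our Hölder example adapts the Cantor-set geometry of Balci et al. (2020).

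**Organization of the paper.** Section 2 defines solutions and Section 3 states the results. Section 4 treats (4), and Section 5 transfers the conclusions to ODE (1). Section 6 proves convergence and completes the proofs of both theorems. Three supporting proofs are given in the appendices.

**Notation.** Let $\mu(dx):=\rho_{\rm d}(x)dx$. We write $L^p$ and $\|\cdot\|_p$ for $L^p(\mu)$ and its norm, $L^p_+$ for its nonnegative elements, and $\langle f,g\rangle:=\int f\cdot g\,d\mu$. Spaces with an explicit domain or the subscript "loc" refer to Lebesgue measure, unless another measure is displayed. Suprema, infima, and oscillations of functions are essential ones. For an open set $O$, let $\mathcal P(O)$ be the set of probability densities vanishing a.e. outside $O$. Finally, $T_k(x):=(-k)\vee(x\wedge k)$.

## 2. Preliminaries

The following assumption is in force throughout. It involves no derivative of $\rho_{\rm d}$, and it allows compactly supported data.

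**Assumption 1.** There is a connected open set $O\subseteq\mathbb R^d$ such that $\rho_{\rm d}\in\mathcal P(O)$ and $1/\rho_{\rm d}\in L^1_{\rm loc}(O)$.

### 2.1 Two Weighted Sobolev Spaces

Define

$$
W:=\{f\in W^{1,1}_{\rm loc}(O): f,\ |\nabla f|\in L^2\},\qquad \mathcal E(f,g):=\langle\nabla f,\nabla g\rangle,
$$

with $\mathcal E(f):=\mathcal E(f,f)$ and $\|f\|_W^2:=\|f\|_2^2+\mathcal E(f)$. By Cauchy–Schwarz, $L^2$ embeds continuously in $L^1_{\rm loc}(O)$. Hence $W$ is a separable Hilbert space. It is dense in $L^2$, and the usual chain and product rules hold in it.

Let $H$ be the closure of $C_c^\infty(\mathbb R^d)$ in $W$. Cutting off and mollifying shows that $H$ contains all bounded Lipschitz functions on $\mathbb R^d$.

**Lemma 2.** *If $f_n\in W$ are uniformly bounded and $\mathcal E(f_n)\to0$, then a subsequence converges in $L^1$ to a constant.*

*Proof.* We have $\nabla f_n\to0$ in $L^1_{\rm loc}(O)$. By Rellich's theorem, a subsequence converges a.e. to a function with zero gradient. This function is constant because $O$ is connected. Dominated convergence finishes the proof. ∎

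### 2.2 Problem Formulation

Given densities $\eta(t)\in\mathcal P(O)$, we use the notation

$$
v:=\frac{\eta}{\rho_{\rm d}},\qquad D:=\frac1{1+v},\qquad w:=\ln(1+v),\qquad \nabla w:=-\frac{\nabla D}{D}. \tag{5}
$$

The last expression is defined whenever $D(t)\in W^{1,1}_{\rm loc}(O)$. Since $w^2\le v$, we have $\|w(t)\|_2\le1$. The truncation $w\wedge k$ has weak gradient $1_{\{w<k\}}\nabla w$. Thus $\nabla w(t)$ is the weak gradient of $w(t)$ whenever it lies in $L^1_{\rm loc}(O)$.

The velocity in (1) is $b:=-\nabla w/(2v)$. We set $b=0$ where $\eta=0$. As $\nabla D=0$ a.e. on $\{D=1\}$,

$$
\eta\, b=-\tfrac12\rho_{\rm d}\nabla w\quad\text{a.e.} \tag{6}
$$

We always take jointly Borel versions of these functions; the choice does not affect what follows.

**Definition 3.** A continuous $\mathbb R^d$-valued process $Y$ is a *solution* to (1) if:

1. each $Y_t$ has a density $\eta(t)\in\mathcal P(O)$, with $\eta(0)=\rho_0$;
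2. $D(t)\in W^{1,1}_{\rm loc}(O)$ for a.e. $t$, and $\int_0^T\int_B|\nabla w|\,d\mu\,dt<\infty$ for every $T>0$ and every ball $B\subset\mathbb R^d$;
3. almost surely, $Y$ is locally absolutely continuous and $\dot Y_t=b(t,Y_t)$ for a.e. $t$.

It has *finite energy* if $\int_0^T\|\nabla w(t)\|_2^2\,dt<\infty$ for every $T>0$. In that case $w(t)\in W$ for a.e. $t$.

**Remark 4.** By (6), the integrability in condition 2 only asks that the probability flux be locally integrable. Under (2), $\rho_{\rm d}|\nabla w|\le|\nabla\eta|+|\nabla\rho_{\rm d}|$. Hence Definition 3 includes all solutions satisfying (3), and it imposes neither of the first two conditions there.

## 3. Main Results and Contributions

Let $O_*$ be the open set of points of $O$ near which $\ln\rho_{\rm d}$ is essentially bounded. We have $\mu(O_*)=1$ under (2), and also whenever $\rho_{\rm d}$ is continuous on $O$.

**Theorem 5.** *For every $\rho_0\in\mathcal P(O)$, there is a density flow $(\rho_t)_{t\ge0}\in C([0,\infty);L^1(\mathbb R^d))$ with the following properties. Call a solution to (1)* canonical *if $\rho^{Y_t}=\rho_t$ for all $t$.*

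*(i) A canonical solution exists, and $\|\rho_t-\rho_{\rm d}\|_{L^1(\mathbb R^d)}\downarrow0$. It has finite energy if $\int\rho_0\ln(\rho_0/\rho_{\rm d})\,dx<\infty$.*

*(ii) For each compact $K\subset O_*$, there is a constant $C_K$, depending only on $K$ and $\rho_{\rm d}$, such that every canonical solution satisfies*

$$
\mathbb E\int_{T+1}^\infty|\dot Y_t|\,1_K(Y_t)\,dt\le C_K\|\rho_T-\rho_{\rm d}\|_{L^1(\mathbb R^d)},\qquad T\ge0. \tag{7}
$$

*If $\mu(O_*)=1$, then $\int_0^\infty|\dot Y_t|\,dt<\infty$ almost surely, and $Y_\infty:=\lim_{t\to\infty}Y_t$ has density $\rho_{\rm d}$.*

*(iii) If $O=\mathbb R^d$ and $\ln\rho_{\rm d}\in L^\infty_{\rm loc}\cap H^1_{\rm loc}$, then every solution is canonical. In particular, under (2), all the convergence statements above hold for every solution from every initial density.*

The proof is at the end of Section 6. When (2) holds and $\rho_0/\rho_{\rm d}$ is bounded, Proposition 11 shows that $(\rho_t)$ satisfies (3). Theorem 5 therefore contains the main theorem of Huang and Zhang (2023).

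**Remark 6.** The localization in (7) is necessary. If $\rho_0$ is Gaussian and $\rho_{\rm d}$ is Cauchy, then $\mathbb E|Y_\infty-Y_0|=\infty$. The total length is then finite almost surely but has infinite mean.

### 3.1 Connection to GANs

Let $Z$ be a latent variable, and let $G_t$ be generators such that $Y_t=G_t(Z)$ solves (1). Under the hypothesis of Theorem 5(iii), $G_t(z)$ converges for almost every latent input $z$. The limit $G_\infty$ is an optimal generator, because $G_\infty(Z)$ has density $\rho_{\rm d}$. By (7), any rate for the densities is also a rate for the distance that samples have yet to travel in a compact set.

These statements concern the continuous-time model. They do not require uniqueness of the law of $Y$ on path space, which we do not address.

### 3.2 When the Flow Fails to Converge

**Theorem 7.** *The following are equivalent.*

*(a) $H=W$.*

*(b) Finite-energy solutions with the same initial density have the same density flow.*

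*(c) Every finite-energy solution satisfies $\rho^{Y_t}\to\rho_{\rm d}$ in $L^1(\mathbb R^d)$.*

*If these hold, every finite-energy solution is canonical. If they fail, then for each $\varepsilon>0$ there are a density $\rho_*\ne\rho_{\rm d}$ with $|\rho_*/\rho_{\rm d}-1|\le\varepsilon$ and a finite-energy solution with $\rho^{Y_t}=\rho_*$ for all $t$. Its mean speed is a positive constant.*

Thus the flow can fail to converge even with an exact discriminator, no discretization, and an initial density arbitrarily close to the data. The next result, proved in Appendix A, locates this failure on the Hölder scale. Its first part is known; compare Cattiaux and Fradon (1996).

**Proposition 8.** *(i) Suppose $O=\mathbb R^d$. If $\ln\rho_{\rm d}$ is locally bounded, or if $\rho_{\rm d}$ is locally Lipschitz, then $H=W$.*

*(ii) For every $d\ge2$ and $\alpha\in(0,1)$, there is an $\alpha$-Hölder density that satisfies Assumption 1 with $O=\mathbb R^d$ and has $H\ne W$.*

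## 4. The Nonlinear Fokker–Planck Equation

We use (4) in the weak form

$$
\langle v(t)-v(0),\varphi\rangle+\frac12\int_0^t\langle\nabla w(s),\nabla\varphi\rangle\,ds=0,\qquad t\ge0,\quad\varphi\in C_c^\infty(\mathbb R^d). \tag{8}
$$

### 4.1 Preparations

Let $z\in C([s,t];L^2)\cap L^2(s,t;W)$, and let $F$ be a vector field that is square integrable for $dr\otimes\mu$. We write $\partial_tz\ge\operatorname{div}_\mu F$ if

$$
\langle z(r_2)-z(r_1),\varphi\rangle+\int_{r_1}^{r_2}\langle F,\nabla\varphi\rangle\,dr\ge0
$$

for all $s\le r_1<r_2\le t$ and $0\le\varphi\in W$. If equality always holds, we write $\partial_tz=\operatorname{div}_\mu F$.

**Lemma 9.** *Suppose $\partial_tz\ge\operatorname{div}_\mu F$. Let $\psi\ge0$ be bounded, Lipschitz, and piecewise $C^1$, and set $\Psi(x):=\int_0^x\psi$. For $0\le\varphi\in W\cap L^\infty$,*

$$
\langle\Psi(z(t))-\Psi(z(s)),\varphi\rangle+\int_s^t\langle F,\nabla(\psi(z)\varphi)\rangle\,dr\ge0.
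$$

*Equality holds if $\partial_tz=\operatorname{div}_\mu F$.*

*Proof.* Let $z_h(r)$ and $F_h(r)$ be the averages over $[r,r+h]$. Then $\langle\partial_rz_h,\zeta\rangle+\langle F_h,\nabla\zeta\rangle\ge0$ for $0\le\zeta\in W$. Take $\zeta=\psi(z_h(r))\varphi$ and integrate over $[s,t']$, where $t'<t$.

As $h\to0$, we have $z_h\to z$ uniformly in $L^2$, $F_h\to F$ strongly, and $\psi(z_h)\varphi\to\psi(z)\varphi$ weakly in $L^2(s,t';W)$. Pass to the limit and let $t'\uparrow t$. The case of equality is identical. ∎

Fix $k>0$ and let $\mathcal K:=\{f\in L^1:0\le f\le k\}$. Let $\operatorname{dom}A$ consist of those $v\in\mathcal K\cap W$ for which some $g\in L^\infty$ satisfies

$$
\tfrac12\mathcal E(\ln(1+v),\varphi)=\langle g,\varphi\rangle\quad\text{for all }\varphi\in W,
$$

and set $Av:=g$. Taking $\varphi=1$ gives $\int Av\,d\mu=0$. The next lemma is proved in Appendix B.

**Lemma 10.** *The closure of $\operatorname{dom}A$ in $L^1$ is $\mathcal K$. For each $\lambda>0$, the range of $I+\lambda A$ contains $\mathcal K$, and*

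$$
\|(v_1-v_2)^+\|_1\le\big\|\big((I+\lambda A)v_1-(I+\lambda A)v_2\big)^+\big\|_1,\qquad v_1,v_2\in\operatorname{dom}A.
$$

### 4.2 Existence and Uniqueness

**Proposition 11.** *There is a strongly continuous semigroup $(S_t)$ of contractions on $L^1_+$ that preserves order, mass, and constants. For $f\in L^1_+$ and $v(t):=S_tf$, the following hold in the notation (5).*

*(i) $D(t)\in W$ for a.e. $t$, $\int_0^T\|\nabla w\|_1dt<\infty$ for all $T$, and (8) holds. If $f$ is bounded, then $\partial_tv=\operatorname{div}_\mu(\frac12\nabla w)$.*

*(ii) With $\Phi(x):=(1+x)\ln(1+x)-x$, we have $\int_0^\infty\|\nabla w\|_2^2\,dt\le2\int\Phi(f)\,d\mu$.*

*(iii) For $\ell\ge0$ and $0<\theta\le1$,*

$$
\int_0^\infty\!\int_{\{v>\ell\}}\frac{|\nabla w|^2}{(1+v)^\theta}\,d\mu\,dt\le\frac2\theta\|(f-\ell)^+\|_1. \tag{9}
$$

*(iv) For each $k>0$, the truncation $V:=v\wedge k$ satisfies*

$$
\partial_tV\ge\operatorname{div}_\mu(a\nabla V),\qquad a:=\frac1{2(1+V)}. \tag{10}
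$$

*Proof.* **Step 1: Bounded data.** The theorem of Crandall and Liggett (1971) applies to an accretive operator $A$ whose domain has its closure in the range of every $I+\lambda A$. It states that $(I+\lambda A)^{-\lceil t/\lambda\rceil}f$ converges as $\lambda\downarrow0$, locally uniformly in $t$, to a strongly continuous contraction semigroup $S_tf$ on that closure. By Lemma 10, this gives a semigroup on $\mathcal K$ preserving order, mass, and constants. The resolvents, and hence the semigroups, agree for different values of $k$.

Let $v_i=(I+\lambda A)^{-i}f$ and $w_i=\ln(1+v_i)$. Then

$$
\langle v_i-v_{i-1},\varphi\rangle+\tfrac\lambda2\mathcal E(w_i,\varphi)=0,\qquad\varphi\in W.
$$

Taking $\varphi=w_i$ and using convexity of $\Phi$ gives $\lambda\sum_{i\ge1}\mathcal E(w_i)\le2\int\Phi(f)d\mu$. Hence $w_{\lceil t/\lambda\rceil}$ converges weakly to $w$ in $L^2(0,T;W)$. This proves (ii). Summing the displayed equations and passing to the limit proves (i).

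For (iii), apply Lemma 9 with $\varphi=1$ and

$$
\psi(x)=\big((1+\ell)^{-\theta}-(1+x^+)^{-\theta}\big)^+,
$$

noting that $0\le\Psi(x)\le(x-\ell)^+$. For (iv), apply it with $\psi(x)=\min\{(k-x)^+/\varepsilon,1\}$. Since $\psi'(v)\nabla v\cdot\nabla w\le0$,

$$
\langle\Psi(v(t))-\Psi(v(s)),\varphi\rangle+\frac12\int_s^t\langle\psi(v)\nabla w,\nabla\varphi\rangle\,dr\ge0.
$$

Letting $\varepsilon\to0$ gives (10) for bounded $\varphi\ge0$. Truncation extends it to all $0\le\varphi\in W$.

**Step 2: General data.** By contractivity, $S$ extends to $L^1_+$, and $v^j(t):=S_t(f\wedge j)$ increases to $v(t)$ in $L^1$, uniformly in $t$. By (9), $y^j:=(1+v^j)^{-1/2}$ is bounded in $L^2(0,T;W)$. It therefore converges weakly there to $y:=(1+v)^{-1/2}$. In particular $D=y^2\in W$ for a.e. $t$.

Moreover, $\sqrt{1+v^j}\to\sqrt{1+v}$ strongly in $L^2(0,T;L^2)$. Thus

$$
\nabla w^j=-2\sqrt{1+v^j}\,\nabla y^j\ \longrightarrow\ -2\sqrt{1+v}\,\nabla y=\nabla w
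$$

weakly in $L^1(dt\otimes\mu)$ on $(0,T)$. This gives (i), and (ii) follows by lower semicontinuity. The weak convergence persists after multiplication by $1_{\{v^j>\ell\}}(1+v^j)^{-\theta/2}$, since these factors converge boundedly a.e. This gives (iii). Finally, (9) bounds $v^j\wedge k$ and $\ln(1+v^j\wedge k)$ in $L^2(0,T;W)$, so (iv) also passes to the limit. ∎

For $f\in L^2$ and $\varepsilon>0$, define $R_\varepsilon f\in W$ by

$$
\langle R_\varepsilon f-f,\varphi\rangle+\varepsilon\mathcal E(R_\varepsilon f,\varphi)=0,\qquad\varphi\in W.
$$

The operator $R_\varepsilon$ is symmetric, preserves positivity, and fixes constants. It thus extends to a contraction on $L^1$, and $R_\varepsilon\to I$ strongly in $L^1$ and $L^2$. Set $L_\varepsilon:=(R_\varepsilon-I)/\varepsilon$, so that $\langle L_\varepsilon f,\varphi\rangle=-\mathcal E(R_\varepsilon f,\varphi)$.

**Proposition 12.** *Let $v:[0,\infty)\to L^1_+$ be measurable with $\|v(t)\|_1=1$, and put $w=\ln(1+v)$. If*

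$$
R_\varepsilon v(t)=R_\varepsilon v(0)+\frac12\int_0^tL_\varepsilon w(s)\,ds\qquad\text{for all }t\ge0,\ \varepsilon>0, \tag{11}
$$

*then $v(t)=S_tv(0)$ for all $t$.*

*Proof.* Fix $k>0$ and let $\bar v(t):=S_t(v(0)\wedge k)$. Testing its equation with $R_\varepsilon g$, $g\in L^\infty$, shows that $\bar v$ also satisfies (11). Put

$$
u:=\bar v-v,\qquad h:=\ln(1+\bar v)-w,\qquad u_\varepsilon:=R_\varepsilon u,\qquad h_\varepsilon:=R_\varepsilon h.
$$

All four functions are at most $k$. Also $u(0)\le0$ and $h^2\le uh$. We will prove $u\le0$.

**Step 1: A functional detecting the positive part.** For $q\in L^1$ with $q\le k$, set

$$
N(q):=\max_{0\le\zeta\in W}\Big\{\langle q,\zeta\rangle-\tfrac12\|\zeta\|_W^2\Big\}.
$$

The objective takes values in $[-\infty,\infty)$. It is concave, coercive, and upper semicontinuous by Fatou's lemma, so a maximizer $\zeta$ exists. Scaling $\zeta$ gives $\langle q,\zeta\rangle=\|\zeta\|_W^2=2N(q)$, whence $\|\zeta\|_2\le k$. If $q'\le k$ and $q'-q\in L^2$, then

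$$
N(q')\ge N(q)+\langle q'-q,\zeta\rangle.
$$

By (11), $t\mapsto u_\varepsilon(t)-u_\varepsilon(0)$ is Lipschitz in $L^2$. The last inequality shows that $n_\varepsilon(t):=N(u_\varepsilon(t))$ is Lipschitz, and that for a.e. $t$,

$$
n_\varepsilon'(t)=\tfrac12\langle L_\varepsilon h,\zeta\rangle=-\tfrac12\mathcal E(h_\varepsilon,\zeta), \tag{12}
$$

where $\zeta$ is the maximizer for $u_\varepsilon(t)$. Moreover $n_\varepsilon(0)=0$.

**Step 2: A differential inequality.** For $\tau>0$, write $(\zeta+\tau h_\varepsilon)^+=\zeta+\tau\vartheta h_\varepsilon$ with a function $0\le\vartheta\le1$. Use this as a competitor. Taking positive parts does not increase $\mathcal E$, so

$$
0\ge\tau\int\vartheta(u_\varepsilon-\zeta)h_\varepsilon\,d\mu-\tau\mathcal E(\zeta,h_\varepsilon)-\tfrac{\tau^2}2\|h_\varepsilon\|_W^2.
$$

Pointwise, $\vartheta(\zeta-u_\varepsilon)h_\varepsilon\le\zeta^2/4+(h_\varepsilon^2-u_\varepsilon h_\varepsilon)^+$. Divide by $\tau$, let $\tau\to0$, and use (12). This yields

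$$
n_\varepsilon'\le\tfrac14n_\varepsilon+\tfrac12e_\varepsilon,\qquad e_\varepsilon(t):=\int(h_\varepsilon^2-u_\varepsilon h_\varepsilon)^+\,d\mu.
$$

**Step 3: Removing the regularization.** Because $u_\varepsilon,h_\varepsilon\le k$,

$$
(h_\varepsilon^2-u_\varepsilon h_\varepsilon)^+\le h_\varepsilon^2+k|u_\varepsilon|+k|h_\varepsilon|.
$$

For each $t$, the right side converges in $L^1$, while the left side tends in measure to $(h^2-uh)^+=0$. Hence $e_\varepsilon(t)\to0$. The same inequality bounds $e_\varepsilon(t)$ uniformly in $\varepsilon$ and $t$. Grönwall's inequality now gives $n_\varepsilon(t)\to0$.

It follows that $\langle u(t),\zeta\rangle\le\frac12\|\zeta\|_W^2$ for all bounded $0\le\zeta\in W$. Scaling $\zeta$ to zero shows that $u(t)\le0$. Letting $k\to\infty$ gives $S_tv(0)\le v(t)$. Both sides have mass one, so they agree. ∎

## 5. Solutions to Density-Dependent ODE (1)

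We first pass between (1) and (8).

**Proposition 13.** *The density ratio of any solution satisfies (8). Conversely, let $v\in C([0,\infty);L^1_+)$ have mass one. Suppose that $D(t)\in W^{1,1}_{\rm loc}(O)$ for a.e. $t$, that $\int_0^T\|\nabla w\|_1dt<\infty$ for all $T$, and that (8) holds. Then there is a solution with $\rho^{Y_t}=\rho_{\rm d}v(t)$ for all $t$.*

*Proof.* For the first claim, take expectations in $\varphi(Y_t)-\varphi(Y_0)=\int_0^t\nabla\varphi(Y_s)\cdot b(s,Y_s)ds$ and use (6). Condition 2 of Definition 3 justifies Fubini's theorem.

For the converse we use the superposition principle (Trevisan, 2016, Theorem 2.5, with zero diffusion). Suppose that narrowly continuous probability measures $(\nu_t)_{t\le T}$ solve $\partial_t\nu+\operatorname{div}(b\nu)=0$, with $b$ Borel and $\int_0^T\int|b|\,d\nu_tdt<\infty$. Then they are the marginals of a probability measure concentrated on absolutely continuous integral curves of $b$. By (6) and (8), this applies to $\nu_t=v(t)\mu$ on each interval $[n,n+1]$. Concatenate the resulting path measures by conditioning on the positions at integer times. ∎

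To identify the density flow of a given solution, we need to verify (11). When the solution is not known to have finite energy, we use the following lemma, proved in Appendix C.

**Lemma 14.** *Suppose $O=\mathbb R^d$ and $\ln\rho_{\rm d}\in L^\infty_{\rm loc}\cap H^1_{\rm loc}$, and put $\Delta_\mu:=\Delta+\nabla\ln\rho_{\rm d}\cdot\nabla$. Let $z\ge0$ belong to $L^p$ for all $p<\infty$, and let $g\in L^1$ have mean zero. If $\langle z,\Delta_\mu\varphi\rangle=\langle g,\varphi\rangle$ for all $\varphi\in C_c^\infty(\mathbb R^d)$, then $R_\varepsilon g=L_\varepsilon z$ for all $\varepsilon>0$.*

**Proposition 15.** *A solution $Y$ satisfies $\rho^{Y_t}=\rho_{\rm d}S_t(\rho_0/\rho_{\rm d})$ for all $t$ in each of the following cases:*

*(i) $H=W$ and $Y$ has finite energy;*

*(ii) $O=\mathbb R^d$ and $\ln\rho_{\rm d}\in L^\infty_{\rm loc}\cap H^1_{\rm loc}$.*

*Proof.* By Propositions 12 and 13, it suffices to derive (11) from (8).

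(i) Given $\varphi\in W\cap L^\infty$, take $\varphi_n\in C_c^\infty(\mathbb R^d)$ converging to it in $W$. Compose them with a smooth compactly supported function equal to the identity on $[-\|\varphi\|_\infty,\|\varphi\|_\infty]$. The new test functions converge to $\varphi$ weakly in $W$ and boundedly in measure. Hence (8) holds for $\varphi$. Taking $\varphi=R_\varepsilon g$ with $g\in L^\infty$ gives (11).

(ii) Since $\int e^{w(t)}d\mu=2$, the functions $w(t)$ are bounded in every $L^p$, $p<\infty$. Also $w(t)\in W^{1,1}_{\rm loc}$ for a.e. $t$. For $\varphi\in C_c^\infty(\mathbb R^d)$, the field $\rho_{\rm d}\nabla\varphi$ is bounded, compactly supported, and in $H^1(\mathbb R^d)$. Mollifying $w$ therefore justifies $\langle\nabla w,\nabla\varphi\rangle=-\langle w,\Delta_\mu\varphi\rangle$. By (8), Lemma 14 applies with $z=\int_0^tw\,ds$ and $g=2(v(t)-v(0))$. Its conclusion is (11). ∎

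When $H\ne W$, we will construct stationary solutions from the next lemma. An orthogonal projection would not guarantee the boundedness that this requires, so we use a constrained minimization.

**Lemma 16.** *If $H\ne W$, there is a bounded nonconstant $h\in W$ such that $\mathcal E(h,\varphi)=0$ for all $\varphi\in C_c^\infty(\mathbb R^d)$.*

*Proof.* Suppose every such bounded $h$ is constant. Bounded functions are dense in $W$, so it suffices to show that each $g$ in $\mathcal U:=\{u\in W:|u|\le1\}$ belongs to $H$.

Let $\Pi$ be the orthogonal projection of $L^2(\mu;\mathbb R^d)$ onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty(\mathbb R^d)\}$. By weak compactness, there is a minimizer $u_n\in\mathcal U$ of

$$
\tfrac12\mathcal E(u)-\mathcal E(g,u)+\tfrac n2\|\Pi\nabla u\|_2^2.
$$

Comparison with $u=0$ gives

$$
\mathcal E(u_n)+n\|\Pi\nabla u_n\|_2^2\le2\mathcal E(g,u_n).
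$$

Thus $(u_n)$ is bounded in $W$, and each weak cluster point $h\in\mathcal U$ satisfies $\Pi\nabla h=0$. By assumption, $h$ is constant. Hence $\mathcal E(g,u_n)\to0$, and then $\mathcal E(u_n)\to0$.

The variational inequality for $u_n$ implies

$$
\langle\nabla g-n\Pi\nabla u_n,\nabla u\rangle\le\mathcal E(u_n,u)+\mathcal E(g,u_n),\qquad u\in\mathcal U.
$$

Choose $\varphi_n\in C_c^\infty(\mathbb R^d)$ with $\|\nabla\varphi_n-n\Pi\nabla u_n\|_2\le1/n$. Choose $c_n\in\mathbb R$ such that zero is a $\mu$-median of $z_n:=g-\varphi_n-c_n$. Then, for some $\delta_n\to0$,

$$
\mathcal E(z_n,u)\le\delta_n\big(1+\mathcal E(u)^{1/2}\big),\qquad u\in\mathcal U.
$$

Taking $u=\frac12T_2(z_n)$ shows that $\mathcal E(T_2(z_n))\to0$. By Lemma 2 and the choice of $c_n$, a subsequence of $z_n$ tends to zero in measure.

Now $g_n:=T_1(\varphi_n+c_n)=T_1(g-z_n)$ is bounded and Lipschitz, so it lies in $H$. Along the subsequence, $g_n\to g$ in $L^2$. Since $|g-z_n|<1$ implies $|z_n|<2$,

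$$
|\nabla g_n|\le|\nabla g|+|\nabla T_2(z_n)|.
$$

Therefore $g_n\to g$ weakly in $W$, and $g\in H$. ∎

## 6. Convergence to Data Distribution $\rho_{\rm d}$

### 6.1 Convergence of Densities

**Proposition 17.** *If $f\in L^1_+$ has mass one, then $\|S_tf-1\|_1\downarrow0$.*

*Proof.* The distance from any orbit to any nonnegative constant is nonincreasing, because $S_t$ is a contraction fixing constants. For the bounded datum $f\wedge k$, Proposition 11(ii) provides $t_n\to\infty$ with $\mathcal E(S_{t_n}(f\wedge k))\to0$. Lemma 2, conservation of mass, and this monotonicity give $S_t(f\wedge k)\to\int(f\wedge k)d\mu$ in $L^1$. Consequently,

$$
\limsup_{t\to\infty}\|S_tf-1\|_1\le2\|(f-k)^+\|_1.
$$

Let $k\to\infty$. ∎

### 6.2 Convergence of Samples

Fix concentric balls $B\subset B'\subset B''$ of radii $r,2r,3r$, with $\overline{B''}\subset O_*$. On $B''$, the density $\rho_{\rm d}$ lies between two positive constants. Set

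$$
k:=\frac4{\mu(B)},\qquad\theta:=\frac1{d+2},\qquad q:=\frac2{1-2\theta}=2+\frac4d.
$$

Note that $H^1(B)$ embeds in $L^q(B)$ in every dimension. Below, $c$ and $C$ denote positive constants depending only on $B$ and $\rho_{\rm d}$.

We begin with two linear estimates. Let $a(t,x)$ be any measurable function with $1/(2+2k)\le a\le1/2$. By Lions's theorem for bounded coercive time-dependent forms (Lions and Magenes, 1972, Chapter 3), the equation

$$
\partial_tU=\operatorname{div}_\mu(a\nabla U) \tag{13}
$$

has a unique solution in $C([0,T];L^2)\cap L^2(0,T;W)$ for each $U(0)\in L^2$ and each $T$. It preserves mass and constants. We also have the minimum principle

$$
\partial_tz\ge\operatorname{div}_\mu(a\nabla z),\quad z(0)\ge0\qquad\Longrightarrow\qquad z\ge0. \tag{14}
$$

Indeed, Lemma 9 with $\psi(x)=\min\{x^-,1\}$ and $\varphi=1$ gives $\int\Psi(z(t))d\mu\ge0$, while $\Psi$ is negative on $(-\infty,0)$ and zero elsewhere.

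On $B''$, equation (13) reads $\rho_{\rm d}\partial_tU=\operatorname{div}(\rho_{\rm d}a\nabla U)$. We use the Harnack inequality of Moser (1964), in the form allowing a time-independent weight (Chiarenza and Serapioni, 1985). With $Q:=(\frac12,2)\times B'$, it states that nonnegative solutions on $(0,4)\times B''$ satisfy

$$
\inf_{B'}U(3)\ge c\,\sup_QU. \tag{15}
$$

The *Gini mean difference* of $f\in L^1$ is

$$
\Gamma(f):=\iint|f(x)-f(y)|\,\mu(dx)\mu(dy).
$$

It is a seminorm that vanishes on constants and satisfies $\Gamma(f)\le2\|f\|_1$.

**Lemma 18.** *Every bounded nonnegative solution of (13) satisfies*

$$
\int_1^2\!\int_B|\nabla U|\,d\mu\,dt\le C\big[\Gamma(U(0))-\Gamma(U(3))\big].
$$

*Proof.* Caccioppoli's inequality for $U-\inf_QU$, followed by Cauchy–Schwarz, bounds the left side by $C\operatorname{osc}_QU$. It remains to prove

$$
\operatorname{osc}_QU\le C\big[\Gamma(U(0))-\Gamma(U(3))\big]. \tag{16}
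$$

First suppose $U(0)=1_E$, so that $0\le U\le1$. Put $p(x,y):=U(3,x)(1-U(3,y))$. Conservation of mass gives

$$
2\iint p\,d\mu\,d\mu=2\mu(E)(1-\mu(E))=\Gamma(1_E).
$$

Also $U(3,x)-U(3,y)=p(x,y)-p(y,x)$. Using $|\alpha-\beta|=\alpha+\beta-2\min\{\alpha,\beta\}$, we obtain

$$
\Gamma(U(0))-\Gamma(U(3))=2\iint\min\{p(x,y),p(y,x)\}\,\mu(dx)\mu(dy).
$$

Let $M:=\sup_QU$ and $m:=\inf_QU$. Apply (15) to both $U$ and $1-U$. On $B\times B$, this gives

$$
p\ge c^2M(1-m)\ge c^2(M-m),
$$

and (16) follows.

Next suppose $U(0)=\sum_ic_i1_{E_i}$ is a finite sum with $c_i>0$ and nested sets $E_i$. Nestedness gives $\Gamma(U(0))=\sum_ic_i\Gamma(1_{E_i})$. Both $\operatorname{osc}_QU$ and $\Gamma(U(3))$ are seminorms of $U(0)$, so (16) follows by summation. Every bounded nonnegative datum is a uniform limit of such sums. By (14), the corresponding solutions converge uniformly, which proves (16) in general. ∎

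**Lemma 19.** *If $\partial_tz\ge\operatorname{div}_\mu(a\nabla z)$ on $[0,3]$ and $z(0)=0$, then $z\ge0$ and*

$$
\int_0^3\!\int_B|\nabla z|\,d\mu\,dt\le C\|z(3)\|_1.
$$

*Proof.* By (14), $z\ge0$. Testing with $1$ shows that $\|z(t)\|_1$ is nondecreasing. The claim is trivial if $z(3)=0$, so by homogeneity we assume $\|z(3)\|_1=1$. Lemma 9, with $\psi(x)=(1+x^+)^{-\theta}$ and $\varphi=1$, gives

$$
\theta\int_0^3\!\int\frac{a|\nabla z|^2}{(1+z)^{1+\theta}}\,d\mu\,dt\le\int\Psi(z(3))\,d\mu\le1. \tag{17}
$$

Hence $y:=(1+z)^{(1-\theta)/2}$ satisfies $\int_0^3\|y\|_W^2dt\le C$. The Hölder and Sobolev inequalities yield

$$
\int_B(1+z)^{1+\theta}d\mu=\int_By^2(1+z)^{2\theta}d\mu\le\Big(\int_By^q\,d\mu\Big)^{2/q}\|1+z\|_1^{2\theta}\le C\|y\|_W^2.
$$

Integrate in time and combine with (17) by Cauchy–Schwarz. ∎

We now return to the nonlinear equation.

**Proposition 20.** *Let $f\in L^1_+$ have mass one, and let $v(t)=S_tf$. Then*

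$$
\int_1^\infty\!\int_B|\nabla w|\,d\mu\,dt\le C\|f-1\|_1.
$$

*Proof.* Write $\delta:=\|f-1\|_1$ and $V:=v\wedge k$.

**Step 1: The region $\{v\le k\}$.** Take $a$ from (10). For each integer $n\ge0$, let $U_n$ solve (13) from time $n$, with $U_n(n)=V(n)$. By (10), Lemma 19 applies to $z_n:=V-U_n$ on $[n,n+3]$, and

$$
\sigma_n:=\|z_n(n+3)\|_1=\int V(n+3)\,d\mu-\int V(n)\,d\mu.
$$

Since $\Gamma(U_n(n+3))\ge\Gamma(V(n+3))-2\sigma_n$, Lemmas 18 and 19 give

$$
\int_{n+1}^{n+2}\!\int_B|\nabla V|\,d\mu\,dt\le C\big[\Gamma(V(n))-\Gamma(V(n+3))+3\sigma_n\big]. \tag{18}
$$

The mass of $V$ is nondecreasing and at most one. Hence $\sum_n\sigma_n\le3\|(f-k)^+\|_1\le3\delta$. Also,

$$
0\le\Gamma(V(t))\le2\|V(t)-1\|_1\le2\|v(t)-1\|_1\le2\delta.
$$

The sum of (18) over $n$ thus telescopes to at most $C\delta$. Since $|\nabla w|\le|\nabla V|$ a.e. on $\{v\le k\}$, this region contributes at most $C\delta$.

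**Step 2: The region $\{v>k\}$.** Put $E_t:=B\cap\{v(t)>k\}$ and $g:=(V-k/2)^+$. By Markov's inequality, $\mu(v(t)>k/2)\le\mu(B)/2$. So $g(t)$ vanishes on at least half of $B$, as measured by $\mu$, and it equals $k/2$ on $E_t$. The Sobolev–Poincaré inequality on $B$ gives

$$
\mu(E_t)^{1-2\theta}\le C\Big(\int_Bg(t)^q\,d\mu\Big)^{2/q}\le C\mathcal E(g(t)).
$$

As $k/2>1$, we have $|\nabla g|^2\le(1+k)^3\,1_{\{v>1\}}|\nabla w|^2/(1+v)$. By Hölder's inequality and (9),

$$
\int_0^\infty\!\int_{E_t}(1+v)^{2\theta}d\mu\,dt\le2^{2\theta}\int_0^\infty\mu(E_t)^{1-2\theta}dt\le C\delta.
$$

Another application of (9), with exponent $2\theta$, gives

$$
\int_0^\infty\!\int_{E_t}(1+v)^{-2\theta}|\nabla w|^2d\mu\,dt\le\delta/\theta.
$$

By Cauchy–Schwarz, this region also contributes at most $C\delta$. ∎

### 6.3 Proofs of the Main Results

*Proof of Theorem 5.* Define $\rho_t:=\rho_{\rm d}S_t(\rho_0/\rho_{\rm d})$. Part (i) follows from Propositions 11, 13, and 17. Part (iii) is Proposition 15(ii).

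For (ii), let $Y$ be canonical. By (6), the left side of (7) equals $\frac12\int_{T+1}^\infty\int_K|\nabla w|\,d\mu\,dt$. Cover $K$ by finitely many balls as in Section 6.2, and apply Proposition 20 to $f=\rho_T/\rho_{\rm d}$. This proves (7).

Now suppose $\mu(O_*)=1$. Exhaust $O_*$ by compact sets with $K_j\subset\operatorname{int}K_{j+1}$. By (7) and local absolute continuity, almost surely

$$
\int_0^\infty|\dot Y_t|\,1_{K_j}(Y_t)\,dt<\infty\qquad\text{for every }j. \tag{19}
$$

Let $\Omega_j$ be the event that $Y_n\in K_j$ for infinitely many integers $n$. By (i),

$$
\mathbb P(\Omega_j)\ge\limsup_{n\to\infty}\mathbb P(Y_n\in K_j)=\mu(K_j).
$$

Hence $\bigcup_j\Omega_j$ has probability one. For a path in $\Omega_j$ satisfying (19), choose $n$ with $Y_n\in K_j$ and

$$
\int_n^\infty|\dot Y_t|\,1_{K_{j+1}}(Y_t)\,dt<\operatorname{dist}(K_j,\mathbb R^d\setminus K_{j+1}).
$$

This path cannot leave $K_{j+1}$ after time $n$. It therefore has finite total length and converges. Since $Y_t\to Y_\infty$ almost surely and $\rho_t\to\rho_{\rm d}$, the law of $Y_\infty$ is $\mu$. ∎

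*Proof of Theorem 7.* If $H=W$, every finite-energy solution is canonical by Proposition 15(i). This gives (b) and (c).

If $H\ne W$, take $h$ from Lemma 16. For $\tau>0$, set

$$
v_*:=\frac{2e^{\tau h}}{\int e^{\tau h}d\mu}-1.
$$

This function is nonconstant, has mass one, and tends uniformly to $1$ as $\tau\to0$. For small $\tau$, $\rho_*:=\rho_{\rm d}v_*$ is thus a density as close to $\rho_{\rm d}$ as required. Since $\nabla\ln(1+v_*)=\tau\nabla h$, the constant flow $v(t)=v_*$ satisfies (8).

Proposition 13 provides a solution with $\rho^{Y_t}=\rho_*$ for all $t$. It has finite energy, and its mean speed is $\frac\tau2\|\nabla h\|_1>0$. So (c) fails. A canonical solution from $\rho_*$ also has finite energy, and it converges to $\rho_{\rm d}$. So (b) fails as well. ∎

## Appendix A. Proof of Proposition 8

(i) Bounded compactly supported functions are dense in $W$. If $\ln\rho_{\rm d}$ is locally bounded, they belong to $H$ by mollification.

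Suppose instead that $\rho_{\rm d}$ is locally Lipschitz. Let $g\in W$ be bounded with compact support $K$, and put $\chi_\varepsilon:=\min\{(\rho_{\rm d}/\varepsilon-1)^+,1\}$. The function $g\chi_\varepsilon$ has compact support in $\{\rho_{\rm d}>0\}$, so it belongs to $H$ by mollification. Moreover, by Assumption 1,

$$
\int_K|\nabla\chi_\varepsilon|^2d\mu\le C\int_{K\cap\{\rho_{\rm d}<2\varepsilon\}}\frac{dx}{\rho_{\rm d}}\longrightarrow0.
$$

Hence $g\chi_\varepsilon\to g$ in $W$.

(ii) Fix $s\in(\alpha,1)$. Let $\mathcal C\subset[0,1]$ be the symmetric two-piece Cantor set of dimension $s$, with its natural probability measure $\nu$. Put $\delta(x_1):=\operatorname{dist}(x_1,\mathcal C)$. Counting construction intervals gives $\nu(I)\le C|I|^s$ for intervals $I$, and $|\{\delta<r\}|\le Cr^{1-s}$ for $r\le1$. In particular, $\ln\delta$ is locally integrable. Define

$$
\rho_{\rm d}(x):=c\,e^{-|x|^2}\Big(\delta(x_1)+|x_2|+\big[(|x_2|-\delta(x_1))^+\big]^\alpha\Big),
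$$

where $c$ is a normalizing constant. This density is $\alpha$-Hölder. Its reciprocal is locally integrable, since $\int_{-R}^R(\delta+|x_2|)^{-1}dx_2=2\ln(1+R/\delta)$.

Let $g(x):=T_1(x_2/\delta(x_1))$, with value $\operatorname{sgn}x_2$ where $\delta=0$. It is Lipschitz on almost every line parallel to an axis, and

$$
|\nabla g|\le\sqrt2\,\delta^{-1}1_{\{|x_2|<\delta\}}.
$$

Integrating first in $x_2$ shows that $g\in W^{1,1}_{\rm loc}$. On $\{|x_2|<\delta\}$ we have $\rho_{\rm d}\le2c\,\delta e^{-|x|^2}$, so the same integration gives $g\in W$.

To prove $g\notin H$, consider the random segment

$$
\gamma(t):=(X+\xi t,\ t,\ X'),\qquad|t|\le1.
$$

Here $X\sim\nu$, $\xi$ is uniform on $[-\frac12,\frac12]$, $X'$ is uniform on $[0,1]^{d-2}$, and the three are independent. The measure $\mathbb E\int_{-1}^11_{\{\gamma(t)\in\cdot\}}dt$ has mass two and density

$$
m(x)=\frac{\nu\big([x_1-|x_2|/2,\ x_1+|x_2|/2]\big)}{|x_2|}\,1_{\{0<|x_2|<1\}}\,1_{[0,1]^{d-2}}(x_3,\dots,x_d).
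$$

For smooth $\varphi$ and $0<t<1$, we have $\varphi(\gamma(t))-\varphi(\gamma(-t))\le2\int_{-1}^1|\nabla\varphi(\gamma(r))|dr$. Averaging gives

$$
\int\operatorname{sgn}(x_2)\,\varphi\,m\,dx\le2\int|\nabla\varphi|\,m\,dx. \tag{20}
$$

On the bounded set $\{m>0\}$, we have $\delta\le|x_2|/2$, and hence $\rho_{\rm d}\ge c'|x_2|^\alpha$. Also $m\le C|x_2|^{s-1}$ and $\int m\,dx_1\le1$. Therefore

$$
\int\frac{m^2}{\rho_{\rm d}}\,dx\le C\int_{-1}^1|x_2|^{s-1-\alpha}dx_2<\infty.
$$

Both sides of (20) are thus continuous on $W$, and (20) holds for all $\varphi\in H$. But $g=\operatorname{sgn}x_2$ and $\nabla g=0$ on $\{m>0\}$. For $\varphi=g$, (20) would read $2\le0$. Hence $g\notin H$. ∎

## Appendix B. Proof of Lemma 10

Let $w_i=\ln(1+v_i)$ and $\chi_\varepsilon:=\min\{(w_1-w_2)^+/\varepsilon,1\}$. Then $\langle Av_1-Av_2,\chi_\varepsilon\rangle\ge0$, so

$$
\langle v_1-v_2,\chi_\varepsilon\rangle\le\big\|\big((I+\lambda A)v_1-(I+\lambda A)v_2\big)^+\big\|_1.
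$$

Letting $\varepsilon\to0$ proves the stated inequality.

Extend $\beta(x)=e^x-1$ continuously from $[0,\ln(1+k)]$ to $\mathbb R$, with slope one outside this interval. Let $\hat\beta$ be a primitive. For $f\in\mathcal K$, the functional

$$
w\mapsto\tfrac\lambda4\mathcal E(w)+\int(\hat\beta(w)-fw)\,d\mu
$$

is continuous, convex, and coercive on $W$. Its minimizer satisfies

$$
\langle\beta(w)-f,\varphi\rangle+\tfrac\lambda2\mathcal E(w,\varphi)=0,\qquad\varphi\in W.
$$

Testing with $w^-$ and $(w-\ln(1+k))^+$ gives $0\le w\le\ln(1+k)$. Hence $v:=e^w-1$ belongs to $\operatorname{dom}A$ and solves $(I+\lambda A)v=f$.

Finally, suppose $f\in\mathcal K\cap W$, and put $w_0:=\ln(1+f)$. Testing with $w-w_0$ gives

$$
\frac{\|v-f\|_2^2}{1+k}\le\tfrac\lambda2\mathcal E(w,w_0-w)\le\tfrac\lambda8\mathcal E(w_0).
$$

So $v\to f$ as $\lambda\to0$. Since $\mathcal K\cap W$ is dense in $\mathcal K$, so is $\operatorname{dom}A$. ∎

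## Appendix C. Proof of Lemma 14

Fix $\varepsilon>0$ and a measurable $f$ with $0\le f\le1$. Let $B_n$ be the centered ball of radius $n$, and let $\varphi_n\in H^1_0(B_n)$ solve

$$
\langle\varphi_n-f,\zeta\rangle+\varepsilon\mathcal E(\varphi_n,\zeta)=0,\qquad\zeta\in H^1_0(B_n).
$$

Testing with $\varphi_n^-$ and $(\varphi_n-1)^+$ gives $0\le\varphi_n\le1$. Extended by zero, $\varphi_n$ is the projection of $R_\varepsilon f$ onto $H_0^1(B_n)$ for the inner product $\langle\cdot,\cdot\rangle+\varepsilon\mathcal E$. Since $H=W$ by Proposition 8(i), we have $\varphi_n\to R_\varepsilon f$ in $W$.

**Step 1: Regularity.** The equation for $\varphi_n$ is uniformly elliptic and in divergence form, with bounded coefficients and right-hand side. Hence $\varphi_n$ is continuous on $\overline{B_n}$ and vanishes on the boundary (Gilbarg and Trudinger, 2001, Theorem 8.29). Also $\nabla\varphi_n\in L^r_{\rm loc}(B_n)$ for some $r>2$ (Meyers, 1963).

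Testing with $\zeta/\rho_{\rm d}$, where $\zeta\in C_c^\infty(B_n)$, yields

$$
\Delta\varphi_n=\frac{\varphi_n-f}\varepsilon-\nabla\ln\rho_{\rm d}\cdot\nabla\varphi_n\in L^p_{\rm loc}(B_n),\qquad\frac1p:=\frac12+\frac1r<1.
$$

The Calderón–Zygmund estimate then gives $\varphi_n\in W^{2,p}_{\rm loc}(B_n)$.

**Step 2: An admissible test function.** Let $\gamma$ be smooth and convex, vanish near $(-\infty,0]$, and satisfy $0\le\gamma'\le1$. Then $\gamma(\varphi_n)$ is continuous with compact support in $B_n$. Since $2p\le r$, it belongs to $W^{2,p}(B_n)\cap W^{1,r}(B_n)$. Its mollifications converge in both spaces and uniformly.

Writing $p',r'$ for the conjugate exponents, we have $z\in L^{p'}_{\rm loc}$ and $z\nabla\ln\rho_{\rm d}\in L^{r'}_{\rm loc}$. The assumed identity for $z$ and $g$ therefore extends to the test function $\gamma(\varphi_n)$. By convexity, $\gamma(x)\le x\gamma'(x)$, and so

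$$
(I-\varepsilon\Delta_\mu)\gamma(\varphi_n)=\gamma(\varphi_n)-\gamma'(\varphi_n)(\varphi_n-f)-\varepsilon\gamma''(\varphi_n)|\nabla\varphi_n|^2\le f.
$$

As $z\ge0$, it follows that $\langle z-\varepsilon g,\gamma(\varphi_n)\rangle\le\langle z,f\rangle$.

**Step 3: Conclusion.** Let $\gamma$ tend to the identity uniformly on $[0,1]$, and then let $n\to\infty$. We obtain

$$
\langle z-\varepsilon g,R_\varepsilon f\rangle\le\langle z,f\rangle.
$$

The same inequality holds with $1-f$ in place of $f$. The sum of the two is an equality, because $R_\varepsilon1=1$ and $g$ has mean zero. Hence each is an equality. Since $f$ was arbitrary, $R_\varepsilon(z-\varepsilon g)=z$, that is, $R_\varepsilon g=L_\varepsilon z$. ∎
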